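# Lyapunov Exponents of Linear SDEs and Local Neural Stay Certificates in Randomized Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a stochastic system stays near an equilibrium is governed, to first order, by the top Lyapunov exponent of its linearization. We give a randomized algorithm that approximates this exponent within $\gamma$ for every linear Itô equation with $d$ states, $k$ noise channels and constant coefficients of size $L$. It fails with probability at most $\alpha$ and uses a number of real-arithmetic operations polynomial in $d$, $k$, $L/\gamma$ and $\log(1/\alpha)$. No ellipticity, hypoellipticity or irreducibility is assumed.

When the exponent is at most $-\gamma$, the algorithm also builds a neural supermartingale certificate of polynomial size, whose generator inequality holds at every nonzero state. The same network serves a nonlinear system with this linearization at an equilibrium where drift and noise vanish. There it certifies staying on an explicit, exponentially small ball.

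## Introduction

Many control tasks require a system to reach a target, avoid hazards on the way, and then stay in the target forever. Neustroev, Giacobbe, and Lukina (2025) proposed to certify such requirements for stochastic differential equations (SDEs) with neural supermartingales. They train a network by gradient descent and check its generator on a grid. The appeal of networks is that they might scale to many dimensions. That requires small certificates to exist and to be efficiently findable.

Staying is the delicate requirement. Noise acts for an infinite time, so the outcome depends on the dynamics arbitrarily close to the equilibrium. The stay rule of Neustroev et al. places no condition there, and the appendix shows that one is needed. Their own example of stabilization by noise shows that the condition cannot be confined to mean-square stability. The relevant quantity is the top Lyapunov exponent $\lambda$ of the linearized equation.

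Mean-square stability is decided by one linear matrix equation and certified by one quadratic form. To our knowledge, no general polynomial-time counterpart was known for almost-sure stability. Khasminskii's formula for $\lambda$ involves a stationary law on a $(d-1)$-dimensional sphere. Error bounds for simulation rely on ergodicity of the process on that sphere, with constants that depend on the system (Talay 1991). Control systems often have far fewer noise channels than states, and then this process may mix arbitrarily slowly or not at all.

We provide such a counterpart, given a stability margin. Our contribution is twofold.

1. We approximate $\lambda$ in randomized polynomial time for all linear SDEs with constant coefficients. The proof includes a convergence rate for $\lambda$ that is uniform over these equations and polynomial in the dimension.
2. We show that a product of polynomially many powers of quadratic forms certifies almost-sure stability with a margin, and we construct it in randomized polynomial time. This yields local stay certificates for nonlinear systems.

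## Problem Statement

Fix a policy and write the closed-loop system as

$$dX_t=f(t,X_t)\,dt+\sum_{i=1}^k g_i(t,X_t)\,dW^i_t,\qquad X_t\in\mathbb R^d. \tag{1}$$

The $W^i$ are independent Wiener processes. The coefficients are continuous, and Lipschitz in $x$ uniformly in $t$. We seek a lower bound on the probability that a path started near the origin stays in a target set forever.

### Model Assumptions & Further Notation

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $A,B_1,\dots,B_k$ be real $d\times d$ matrices, with $k\ge1$. Put $D=d+k$ and choose $L>0$ with

$$L\ge\|A\|+\sum_i\|B_i\|^2 .$$

We assume that the target contains a ball $\{|x|\le R\}$ on which

$$|f(t,x)-Ax|\le \frac{L|x|^2}{R},\qquad \sum_i|g_i(t,x)-B_ix|^2\le \frac{L|x|^4}{R^2}. \tag{2}$$

This holds for some $R$ if the origin is interior to the target and the coefficients are time-homogeneous, $C^2$, and zero at the origin. Additive noise is excluded. **The matrices $A$ and $B_i$ are arbitrary.**

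The letters $C,c$ denote positive absolute constants, and $O(\cdot)$ hides only such constants. An *operation* is a real arithmetic operation, comparison, square root, logarithm, or toss of a biased coin.

### A Primer on Lyapunov Exponents

The linearized flow solves

$$d\Phi_t=A\Phi_t\,dt+\sum_iB_i\Phi_t\,dW^i_t,\qquad \Phi_0=I. \tag{3}$$

It is invertible, and by subadditivity its top Lyapunov exponent is

$$\lambda=\lim_{t\to\infty}\frac{\mathbb E\log\|\Phi_t\|}{t}=\inf_{t>0}\frac{\mathbb E\log\|\Phi_t\|}{t}.$$

Equation (3) is almost surely exponentially stable exactly when $\lambda<0$. Itô's formula gives $\mathbb E|\Phi_tx|^2\le e^{2Lt}|x|^2$ and $|\lambda|\le L$.

Let $\mathsf G$ be the generator of (1). The generator of (3) is

$$\mathsf G_0V(x)=\nabla V(x)\cdot Ax+\tfrac12\sum_i(B_ix)^\top\nabla^2V(x)\,B_ix .$$

### Comparison to Alternative Models

For discrete-time products of possibly singular random matrices, no general algorithm approximates the exponent (Tsitsiklis and Blondel 1997). Within continuous time, one might perturb a degenerate system into a well-mixing one. However, a perturbation of size $\delta$ can move $\lambda$ by order $1/\log(1/\delta)$, as our second example shows. We therefore work with the degenerate system itself.

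## Stay Certificates

**Definition 1.** A *stay certificate* of radius $r$ and rate $\zeta>0$ is a continuous function $V$ on $\{|x|\le r\}$ with $V(0)=0$ that, away from the origin, is positive, is $C^2$, and satisfies $\mathsf GV\le-\zeta V$ at all times.

This is the classical stochastic Lyapunov condition (Kushner 1967; Khasminskii 2011). We meet it with a specific architecture. For a positive definite matrix $Q$, put

$$|x|_Q=(x^\top Qx)^{1/2},\qquad \ell(Q,x)=\log|x|_Q .$$

**Definition 2.** A *log-quadratic network* with $m$ units is a function

$$U(x)=\sum_{j=1}^m w_j\,\ell(Q_j,x),\qquad Q_j\succ0,\quad w_j>0,\quad \sum_jw_j=1 .$$

It has two hidden layers, with activations $z^2$ and $\log z$. Its exponential $V=e^{pU}$ is a product of powers of quadratic forms, and

$$\mathsf G_0V=pV\Bigl(\mathsf G_0U+\frac p2\,\Gamma U\Bigr),\qquad \Gamma U(x)=\sum_i\bigl(\nabla U(x)\cdot B_ix\bigr)^2. \tag{4}$$

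Since $U(x)-\log|x|$ is bounded, Itô's formula from a Gaussian initial state gives $\lambda\le\sup_{x\neq0}\mathsf G_0U(x)$. Our main theorem says that a small, efficiently constructed network makes this bound nearly exact.

**Theorem 1 (polynomial-time synthesis).** *There is an absolute constant $C_0$ with the following property. Let $0<\gamma\le L$ and $0<\alpha\le1/2$, and put*

$$P=\bigl(DL\gamma^{-1}\log(2/\alpha)\bigr)^{C_0}.$$

*For every equation (3), Algorithm 1 stops within $P$ operations. With probability at least $1-\alpha$ it returns a number $\hat\lambda$ and a log-quadratic network $U$ with at most $P$ units such that:*

1. *$|\hat\lambda-\lambda|\le\gamma$;*
2. *$\mathsf G_0U(x)\le\lambda+\gamma$ for all $x\ne0$;*
3. *$\Gamma U(x)\le LP$ for all $x\neq0$, and $e^{-P}I\preceq Q_j\preceq e^PI$ for all $j$.*

**Remark 1.** In particular, the cases $\lambda\le-\gamma$ and $\lambda\ge0$ can be told apart in randomized polynomial time. We have not optimized $C_0$, and our proof gives a value above one hundred.

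The proof also yields the following estimate, which makes no mixing assumption.

**Theorem 2 (uniform convergence).** *For every equation (3) and every $t\ge0$,*

$$0\le\mathbb E\log\|\Phi_t\|-\lambda t\le CD^6\bigl(1+(Lt)^{3/4}\bigr).$$

Complete proofs are in the technical appendix.

*Proof sketch for Theorem 1.* Averaging $\log|\Phi_tx|$ over paths and over a long time gives a function whose generator is at most about $\lambda$. Sampling this average need not preserve the inequality, because a single term can have an enormous generator near the most contracted directions.

We therefore inflate the quadratic form slightly as it evolves. The inflation raises $\log\det Q$ in proportion to the size of the coefficients measured in the metric $Q$. Since $\log\det Q$ grows at most linearly in expectation, this size is polynomial on average.

An entropy estimate and a bound for exponential polynomials show that inflation hardly changes the length of a typical state. Thus the growth rate is preserved. Theorem 2 shows that a polynomial horizon suffices, and a martingale inequality controls the sampling error at all states at once. ∎

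**Corollary 1 (local stay certificates).** *Assume (2) and $\lambda\le-\gamma<0$. Apply Theorem 1 with accuracy $\gamma/4$. With the corresponding $P$, set*

$$p=\frac{\gamma}{2LP},\qquad r=\frac{R\gamma e^{-2P}}{28L}.$$

*Whenever the algorithm succeeds, $V=e^{pU}$ is a stay certificate for (1) of radius $r$ and rate $p\gamma/4$. A path started at $x$ with $|x|<r$ stays in this ball and converges to the origin with probability at least*

$$1-\bigl(e^P|x|/r\bigr)^p .$$

*For a linear system the same holds for every $r>0$.*

**Remark 2.** The corollary combines with any reach-avoid certificate. Suppose that the target is safe and that the ball of radius $re^{-P}(1-q)^{1/p}$ is reached safely with probability $q'$. Then the reach-avoid-stay event has probability at least $qq'$. We make no efficiency claim for the reach-avoid part.

## Neural Certificate Training & Verification

From now on we rescale time so that $L=1$.

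### Training

For $Q\succ0$ and a matrix $M$, let $\|M\|_Q^2=\operatorname{tr}(Q^{-1}M^\top QM)$. Define

$$a(Q)=1+\|A\|_Q,\qquad b(Q)=\sum_i\|B_i\|_Q^2,\qquad \rho=a+b,$$

and $s(Q)=\operatorname{tr}Q+\operatorname{tr}Q^{-1}$.

Fix $0<\varepsilon\le1/2$ and $T\ge1$. Let $\theta=c_1\varepsilon^6/k^3$, where $c_1$ is a sufficiently small absolute constant. A *step* from $Q$ has length $h=\theta/\rho(Q)$. It draws independent uniform signs $\xi_i$ and moves to

$$Q^+=Y^\top QY+h\Bigl(\varepsilon\sum_iB_i^\top QB_i+\varepsilon^2\,\frac{A^\top QA}{a(Q)}\Bigr),\qquad Y=I+hA+\sqrt h\sum_i\xi_iB_i. \tag{5}$$

The first term is an Euler step, and the second is the inflation.

A *run* starts at $Q_0=I$. At $Q_j$, with step length $h_j$, it ends with probability $h_j/T$. Otherwise it stores $(h_j,Q_j)$ and moves to $Q_{j+1}=Q_j^+$. We write $J$ for the index at which it ends, and $t_j=h_0+\dots+h_{j-1}$.

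> **Algorithm 1: Stay Certificate Training**
>
> 1. Set $\varepsilon=c\gamma^2/D^{12}$, $T=\varepsilon^{-2}$, $\nu=2\lceil C\log(2/\alpha)\rceil+1$ and $n=\lceil\nu\varepsilon^{-4}\rceil$. Set $m_0=\lceil CnD^2T/(\varepsilon^2\theta)\rceil$ and $Z_0=CDT\log n$.
> 2. Perform $\nu$ independent *trials*, each consisting of $n$ independent runs.
> 3. In each trial, let $S$ be the sum of all stored step lengths, and form
> $$\hat\lambda=\frac1S\sum_{\text{runs}}\tfrac12\log\operatorname{tr}Q_J,\qquad U=\frac1S\sum_{\text{stored }(h,Q)}h\,\ell(Q,\cdot).$$
> 4. Abort a trial as soon as it needs more than $m_0$ steps or meets a matrix with $\log s(Q)>Z_0$. Also abort it if it ends with $S<nT/2$. An aborted trial has $\hat\lambda=+\infty$.
> 5. Return the trial whose $\hat\lambda$ is the median.

### Verification

The failure probability $\alpha$ refers only to the algorithm's coins. On success, the generator inequality holds at every nonzero state and for the exact continuous-time dynamics.

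An unconditional check is also possible. The function $\mathsf G_0U$ is rational and homogeneous of degree zero, so interval subdivision of the unit sphere eventually verifies any strict upper bound on it. We do not claim that this check takes polynomial time.

## Examples

We report no experiments. Two examples explain the form of the certificates.

### Scalar Geometric Brownian Motion

Consider $dX=\beta X\,dt+\sigma X\,dW$ with $0<\beta<\sigma^2/2$, the noise-stabilized example of Neustroev et al. From $0<x<r$, the process reaches $r$ with probability $(x/r)^{1-2\beta/\sigma^2}$. Every stay certificate therefore satisfies

$$V(x)\ge V(r)\,(x/r)^{1-2\beta/\sigma^2}.$$

No network that is Lipschitz at the origin can serve.

### Bivariate Geometric Brownian Motion

Consider

$$dX_1=(-\gamma X_1+\delta X_2)\,dt,\qquad dX_2=\bigl(\delta X_1+(\tfrac12-\gamma)X_2\bigr)dt+X_2\,dW.$$

At $\delta=0$ the exponent is $-\gamma$. As $\delta\downarrow0$ it is $-\gamma+(1+o(1))/(4\log(1/\delta))$ (Comets, Giacomin, and Greenblatt 2019, Proposition 1.3). For small $\gamma$, it is therefore positive at $\delta=e^{-1/(5\gamma)}$.

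Suppose that a log-quadratic network satisfies $\mathsf G_0U\le-\gamma/2$ at $\delta=0$, and that its matrices have condition numbers at most $K$. The coupling changes $\mathsf G_0U$ by at most $\delta\sqrt K$, so $\sqrt K\ge(\gamma/2)e^{1/(5\gamma)}$. Exponentially large condition numbers are thus unavoidable in Theorem 1.

## Related Work

**Neural Continuous-Time Certificates.** Neustroev et al. (2025) build on the barrier certificates of Prajna, Jadbabaie, and Pappas (2007). Kong et al. (2026) reach higher dimensions with PAC guarantees. Meng and Liu (2022) give Lyapunov-barrier conditions for reach-avoid-stay. Our result is local for nonlinear systems, but it bounds both the size of the certificate and the cost of finding it.

**Converse Theorems.** Homogeneous Lyapunov functions of small degree are classical, as is the link between almost-sure stability and small moments (Arnold 1984; Khasminskii 2011). Recent complete rules cover reach-avoidance (Xue 2026) and almost-sure temporal specifications (Kordabad et al. 2026). These results concern existence. We know of no earlier polynomial bound on the size of stay certificates under arbitrary degenerate multiplicative noise.

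**Lyapunov Exponents.** Talay (1991) analyzes time discretizations of (3) under a hypoellipticity condition. Avila, Eskin, and Viana (2023) prove continuity of the exponents without irreducibility for compactly supported laws on invertible matrices. Barrientos (2026) studies pointwise Hölder continuity for random matrix products. Our algorithm needs a different kind of estimate, namely the uniformity and polynomial dimension dependence of Theorem 2.

**Borrowed Techniques.** Lemma 5 uses a time-dependent form of the relation between Fisher information and Lyapunov exponents of Bedrossian, Blumenthal, and Punshon-Smith (2022). Lemma 3 is a crude logarithmic-derivative estimate of the kind used by Nazarov (1993). The compression of singular-value gaps in the proof of Theorem 2 adapts an idea from Bochi (2003); see also Morris (2016). Log-determinant potentials are standard in online learning, and sparsification by sampling goes back to Maurey.

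## Conclusion & Future Work

Given a margin, almost-sure stability of a linear SDE can be decided in randomized polynomial time, however degenerate the noise. The same computation produces a small supermartingale certificate, which remains valid locally under nonlinear perturbations. Open problems include reducing the degree of the polynomial to a practical value, removing the randomness, and synthesizing the policy together with the certificate.

## Technical Appendix

### An Illustrative Example

Consider $dX=(3\tanh X-2X)\,dt+X\,dW$ and $V(x)=x^2$. For $|x|\ge3$,

$$\mathsf GV=6x\tanh x-3x^2\le-9 .$$

Take the domain $[-200,200]$, the target $[-11,11]$, the initial state $20$ and the unsafe set $\{100\le|x|\le200\}$. Then $V$ meets Definition 2 of Neustroev et al. with levels $9<100<400<10^4$, and their Theorem 1 gives stay probability $0.91$.

However, $\log X$ has unit diffusion coefficient and drift $3\tanh(X)/X-5/2$. This drift tends to $1/2$ as $X\to0$ and to $-5/2$ as $X\to\infty$. So $\log X$ is recurrent, and the stay probability is zero. The linearization has $\lambda=1/2$, which a condition imposed only outside a sublevel set does not detect.

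### The Length of a Run

Until the proof of Theorem 1, the parameters $\varepsilon\in(0,1/2]$ and $T\ge1$ are arbitrary. Put

$$r_M(Q,x)=\frac{|Mx|_Q}{|x|_Q}\le\|M\|_Q,\qquad \kappa(Q,x)=\frac\varepsilon2\sum_ir_{B_i}^2+\frac{\varepsilon^2}2\,\frac{r_A^2}{a}.$$

For a function $\varphi$ of $Q$, let $\mathsf K\varphi(Q)=(\mathbb E\varphi(Q^+)-\varphi(Q))/h$. The operator $\mathsf K$ acts on $Q$, and $\mathsf G_0$ acts on $x$.

**Lemma 1.** *For all $Q\succ0$ and $x\ne0$:*

*(a) $\mathsf K\ell=\mathsf G_0\ell+\kappa+O(\varepsilon^3\rho)$. Also $|\mathsf G_0\ell|\le\rho$, $\Gamma\ell\le b$, and $|\ell(Q^+,x)-\ell(Q,x)|\le C\sqrt{k\theta}$.*

*(b) $\mathsf K\log\det\ge\frac12(\varepsilon b+\varepsilon^2a)-3d$.*

*(c) $\mathbb E\,s(Q^+)\le e^{Ckh}s(Q)$.*

*Proof.* Write $\hat M=Q^{1/2}MQ^{-1/2}$, so that $\|M\|_Q=\|\hat M\|_F$. Put

$$N=\sqrt h\sum_i\xi_i\hat B_i,\qquad \Pi=\varepsilon\sum_i\hat B_i^\top\hat B_i+\varepsilon^2\hat A^\top\hat A/a .$$

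Then $\|N\|_F\le\sqrt{k\theta}$ and $\mathbb E\|N\|_F^2=hb$. Moreover, $h\|\hat A\|_F\le\theta$ and $h\operatorname{tr}\Pi\le h(\varepsilon b+\varepsilon^2a)\le\theta$. Thus $Q^{-1/2}Q^+Q^{-1/2}=I+\Delta$, where in Frobenius norm

$$\Delta=N+N^\top+h(\hat A+\hat A^\top)+N^\top N+h\Pi+O\bigl((k\theta)^{3/2}\bigr). \tag{6}$$

Note that $(k\theta)^{3/2}=\sqrt{c_1}\,\varepsilon^3h\rho$.

For (a), let $y=Q^{1/2}x/|x|_Q$. Differentiation gives

$$\Gamma\ell=\sum_i(y^\top\hat B_iy)^2,\qquad \mathsf G_0\ell=y^\top\hat Ay+\tfrac12\sum_i|\hat B_iy|^2-\Gamma\ell .$$

The increment of $\ell$ is

$$\tfrac12\log(1+y^\top\Delta y)=\tfrac12y^\top\Delta y-\tfrac14(y^\top\Delta y)^2+O(\|\Delta\|_F^3).$$

Take expectations, using (6) and $\kappa=\frac12y^\top\Pi y$.

For (b), expand $\log\det(I+\Delta)=\operatorname{tr}\Delta-\frac12\operatorname{tr}\Delta^2+O(\|\Delta\|_F^3)$. For small $c_1$, this gives

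$$\mathsf K\log\det\ge2\operatorname{tr}A-\sum_i\operatorname{tr}B_i^2+\operatorname{tr}\Pi-\varepsilon^3\rho .$$

The first two terms sum to at least $-2d$. Also $\operatorname{tr}\Pi\ge\varepsilon b+\varepsilon^2(a-2)$ and $\varepsilon^3\rho\le\frac12(\varepsilon b+\varepsilon^2a)$.

For (c), work in the Euclidean operator norm. We have $Y^{\pm1}=I\pm\sqrt h\sum_i\xi_iB_i+O(kh)$, so $\mathbb EYY^\top$ and $\mathbb EY^{-\top}Y^{-1}$ are at most $(1+Ckh)I$. The inflation adds at most $h\operatorname{tr}Q$ to the trace and can only decrease the inverse. ∎

Define the occupation measure of a run by

$$\pi(\varphi)=\frac1T\,\mathbb E\sum_{j\le J}h_j\varphi(Q_j).$$

By the stopping rule, $\pi(\varphi)=\mathbb E[\varphi(Q_J);J<\infty]$, so $\pi$ has mass at most one. Let $Z=\sup_{j\le J}\log s(Q_j)$.

**Lemma 2.** *(a) For $v\ge1$, we have $\mathbb P(\sup_{j\le J}t_j\ge Tv)\le e^{-v}$ and $\mathbb P(Z\ge CDTv)\le2e^{-v}$.*

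*(b) We have $\pi(\varepsilon b+\varepsilon^2a)\le CD^2$ and $\mathbb EJ\le CD^2T/(\varepsilon^2\theta)$. In particular, $\pi$ is the law of $Q_J$.*

*(c) If $\varphi$ changes by a bounded amount in each step, then*

$$\pi(\varphi)-\varphi(I)=T\,\pi\bigl((1-h/T)\,\mathsf K\varphi\bigr). \tag{7}$$

*Proof.* Both $\mathbf 1_{\{j\le J\}}e^{t_j/T}$ and $\mathbf 1_{\{j\le J\}}e^{-Ckt_j}s(Q_j)$ are nonnegative supermartingales. Their initial values are $1$ and $2d$. The maximal inequality gives (a).

For every integer $m$,

$$\mathbb E\varphi(Q_{J\wedge m})-\varphi(I)=\mathbb E\sum_{j<m,\ j\le J}(1-h_j/T)\,h_j\,\mathsf K\varphi(Q_j).$$

Take $\varphi=\log\det$. The left side is at most $d\,\mathbb EZ\le CD^2T$. Lemma 1(b) and monotone convergence give the first bound in (b). The second follows from $\mathbb E(J+1)=T\pi(\rho)/\theta$. Since $\mathbb EJ<\infty$, dominated convergence in the same identity gives (c). ∎

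### The Cost of Inflation

We use the following classical estimate.

**Proposition 1** (Jensen's formula and Landau's lemma; Titchmarsh 1986, §3.9, Lemma α). *Let $y$ be holomorphic on $|z-z_0|\le8$, with $y(z_0)\neq0$ and $|y|\le e^{\beta}|y(z_0)|$ there, where $\beta\ge1$. Then $y$ has at most $C\beta$ zeros $z_j$ in $|z-z_0|\le4$, counted with multiplicity. For $|z-z_0|\le2$,*

$$\Bigl|\frac{y'(z)}{y(z)}-\sum_j\frac1{z-z_j}\Bigr|\le C\beta .$$

The trivial bound on $r_M^2$ is $\|M\|_Q^2$. The next lemma gains one power by averaging along the flow of $M$.

**Lemma 3.** *If $\|M\|\le1$, then for all $Q\succ0$ and $x\ne0$,*

$$\psi_M(Q,x):=\int_0^\infty e^{-t}\,r_M(Q,e^{tM}x)^2\,dt\le Cd^4\|M\|_Q .$$

*Proof.* Let $y(z)$ be a coordinate of $Q^{1/2}e^{zM}x$ that is not identically zero, and let $y_*=\max_{j<d}|y^{(j)}(0)|$. The coefficient of $z^{d-j}$ in the characteristic polynomial of $M$ has modulus at most $d^j$. The Cayley–Hamilton theorem and induction give $|y^{(j)}(0)|\le(2d)^jy_*$ for all $j$.

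Hence $|y|\le e^{18d}y_*$ on $|z|\le9$. By Cauchy's estimate, $|y(z_0)|\ge y_*/d!$ at some point with $|z_0|=1$. So Proposition 1 applies with $\beta=Cd\log(2d)$.

For $v\ge C\beta$, any $t\in[0,1]$ with $|y'(t)|>v|y(t)|$ lies within $C\beta/v$ of one of the zeros. These $t$ therefore have measure at most $C\beta^2/v$. For smaller $v$ this bound is trivial.

If $r_M(Q,e^{tM}x)>v$, then $|y'(t)|>v|y(t)|$ for some coordinate. So this happens on a subset of $[0,1]$ of measure at most $Cd^4/v$. Consequently

$$\int_0^1r_M(Q,e^{tM}x)^2\,dt\le\int_0^{\|M\|_Q}2v\cdot\frac{Cd^4}{v}\,dv\le Cd^4\|M\|_Q .$$

Apply this to $e^{jM}x$ for $j=0,1,\dots$ and sum with weights $e^{-j}$. ∎

**Lemma 4 (drift term).** *For every $x\ne0$, we have $\pi\bigl(r_A(\cdot,x)^2/a\bigr)\le CD^6/\varepsilon$.*

*Proof.* We may assume $A\ne0$. Put $F(Q)=r_A(Q,x)^2/a(Q)$ and $Q^{(t)}=e^{tA^\top}Qe^{tA}$. Since $A$ commutes with $e^{tA}$, we have $a(Q^{(t)})=a(Q)$. By Lemma 3,

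$$\varphi(Q):=\int_0^\infty e^{-t}F(Q^{(t)})\,dt=\frac{\psi_A(Q,x)}{a(Q)}\le Cd^4 .$$

For $t\le h$, the map $e^{tA}$ distorts $|\cdot|_Q$ by a factor at most $e^\theta$, so $F(Q^{(t)})\ge F(Q)/2$. Hence

$$\varphi(Q^{(h)})=e^h\varphi(Q)-\int_0^he^{h-t}F(Q^{(t)})\,dt\le\varphi(Q)+Cd^4h-\tfrac12hF(Q).$$

Next we compare $Q^+$ with $Q^{(h)}$. With $\Theta=Q^{1/2}e^{hA}$, we have $Q^{(h)}=\Theta^\top\Theta$ and $Q^+=\Theta^\top(I+\Delta')\Theta$. The drift term in (6) cancels, leaving

$$\Delta'=N+N^\top+N^\top N+h\Pi+O(\varepsilon^3h\rho).$$

Thus $\|\mathbb E\Delta'\|_F+\mathbb E\|\Delta'\|_F^2\le Ch(b+\varepsilon^2a)$.

Let $\Xi$ be a complex matrix with $\|\Xi\|_F\le c$. For any invertible $\Theta$, replacing $Q=\Theta^\top\Theta$ by $\Theta^\top(I+\Xi)\Theta$ multiplies each of

$$x^\top Qx,\qquad x^\top A^\top QAx,\qquad \operatorname{tr}(Q^{-1}A^\top QA)$$

by $1+O(\|\Xi\|_F)$. So $F$ extends holomorphically in $\Xi$, and its modulus at most doubles. Applying this to every $\Theta e^{tA}$ shows the same for $\varphi$. By Cauchy's estimates, the first two derivatives of $\varphi$ in $\Xi$ are $O(d^4)$ on $\|\Xi\|_F\le c/2$.

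Taylor's formula now gives

$$\mathsf K\varphi\le-\tfrac12F+Cd^4(1+b+\varepsilon^2a).$$

Insert this in (7), and use $0\le\varphi\le Cd^4$ and Lemma 2(b). ∎

Let $X_0$ have the standard Gaussian law $\mu_0$, and let $\tau$ be exponential with mean $T$. Take both independent of each other and of $\Phi$. Let $\mu$ be the law of $\Phi_\tau X_0$.

**Lemma 5 (noise term).** *For every $Q\succ0$, we have $\sum_i\mu\bigl(r_{B_i}(Q,\cdot)^2\bigr)\le CD^5\sqrt{b(Q)}$.*

*Proof.* The density $\mathsf p_t$ of $\Phi_tX_0$ is a mixture of Gaussians. Since $\Phi_t$ and $\Phi_t^{-1}$ have all moments, $\mathsf p_t$ is a positive Schwartz function. Jensen's inequality bounds $-\log\mathsf p_t$ above by a quadratic. The Cauchy–Schwarz inequality shows that $|\nabla\mathsf p_t|^2/\mathsf p_t$ is integrable against polynomials. These bounds are locally uniform in $t$ and justify the following calculation.

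Write $\partial_M=Mx\cdot\nabla$ and $\tilde A=A-\frac12\sum_iB_i^2$, so that $\mathsf G_0=\partial_{\tilde A}+\frac12\sum_i\partial_{B_i}^2$. By the Fokker–Planck equation and integration by parts, the entropy $\mathcal H(t)=-\int\mathsf p_t\log\mathsf p_t$ satisfies

$$\mathcal H'(t)=\operatorname{tr}\tilde A+\tfrac12\sum_i\mathcal I_i(t),\qquad \mathcal I_i(t)=\int\frac{\bigl(\operatorname{div}(\mathsf p_tB_ix)\bigr)^2}{\mathsf p_t}\,dx .$$

Gaussians maximize entropy at a given second moment, so $\mathcal H(t)\le\mathcal H(0)+td$. Since $|\operatorname{tr}\tilde A|\le d$, we obtain $\int_0^t\mathcal I_i\le4td$. Therefore $\mathbb E\,\mathcal I_i(\tau)=T^{-1}\mathbb E\int_0^\tau\mathcal I_i\le4d$.

For smooth compactly supported $\psi$, integration by parts and Cauchy–Schwarz give

$$\Bigl|\frac d{dz}\int\psi(e^{zB_i}x)\,\mathsf p_t(x)\,dx\Bigr|\le\|\psi\|_\infty\sqrt{\mathcal I_i(t)} .$$

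Hence $|\mu(\psi\circ e^{zB_i})-\mu(\psi)|\le2\sqrt d\,|z|\,\|\psi\|_\infty$. This bound in total variation extends to all bounded Borel $\psi$.

Take $\psi=\psi_{B_i}(Q,\cdot)$. Its derivative along the flow $e^{zB_i}$ is the bounded function $\psi-r_{B_i}^2$. Letting $z\to0$ and using Lemma 3,

$$\mu(r_{B_i}^2)\le(1+2\sqrt d)\|\psi\|_\infty\le Cd^{9/2}\|B_i\|_Q .$$

Finally, $\sum_i\|B_i\|_Q\le\sqrt{kb}$. ∎

Put $\eta=D^6\sqrt\varepsilon$.

**Lemma 6 (growth rate).** *We have*

$$\pi\bigl(\tfrac12\log\operatorname{tr}Q\bigr)=\mathbb E\log\|\Phi_\tau\|+O(\log D+\eta T), \tag{8}$$

*and for every $x\ne0$,*

$$\pi\bigl(\mathsf G_0\ell(\cdot,x)\bigr)\le T^{-1}\pi\bigl(\tfrac12\log\operatorname{tr}Q\bigr)+C\eta. \tag{9}$$

*Proof.* Let $u(x)=\pi(\ell(\cdot,x))$. By (7), Lemma 1(a) and $\pi(\rho)\le CD^2/\varepsilon^2$,

$$u(x)-\log|x|=T\bigl[\pi(\mathsf G_0\ell(\cdot,x))+\pi(\kappa(\cdot,x))+O(D^2\varepsilon)\bigr]. \tag{10}$$

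Since $\kappa\ge0$ and $\ell(Q,x)-\log|x|\le\frac12\log\operatorname{tr}Q$, this proves (9).

For each $Q$, Dynkin's formula at the exponential time $\tau$ reads $T\mu(\mathsf G_0\ell)=\mu(\ell)-\mu_0(\ell)$. Integrate (10) against $\mu$. Fubini's theorem applies because $\pi(\rho)$ and $\mathbb EZ$ are finite. The terms $\mu(u)$ cancel, and we get

$$\mu_0(u)=\mathbb E\log|\Phi_\tau X_0|+T\bigl[(\pi\otimes\mu)(\kappa)+O(D^2\varepsilon)\bigr].$$

Lemmas 2(b), 4 and 5 give

$$0\le(\pi\otimes\mu)(\kappa)\le C\varepsilon D^5\sqrt{\pi(b)}+CD^6\varepsilon\le C\eta .$$

For any nonzero matrix $M$, the numbers $\mathbb E\log|MX_0|$, $\log\|M\|$ and $\log\|M\|_F$ differ by $O(\log D)$. Applying this to $Q^{1/2}$ and to $\Phi_\tau$ proves (8). ∎

### Proof of Theorem 2

The lower bound is subadditivity. Put $\Psi_t=e^{-\lambda t}\Phi_t$ and $H(t,p)=\mathbb E\|\Psi_t\|^p$ for $0<p\le1$. By Jensen's inequality, $H\ge1$.

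**Step 1: the growth rate of small moments.** Take $\varepsilon=p^{2/3}/2$. As $T\to\infty$, we have $T^{-1}\mathbb E\log\|\Phi_\tau\|\to\lambda$. So for some $T$, depending on the system, Lemma 6 gives $\pi(\mathsf G_0\ell)\le\lambda+C\eta$ at every $x\neq0$.

The measure $\pi$ lives on countably many matrices, and $|\mathsf G_0\ell|\le\rho$ with $\pi(\rho)<\infty$. Conditioning $\pi$ on a large finite set therefore gives a log-quadratic network with

$$\mathsf G_0U\le\lambda+C\eta,\qquad \Gamma U\le CD^2/\varepsilon .$$

The second bound uses convexity, $\Gamma\ell\le b$ and Lemma 2(b), and it does not depend on $T$. By (4), with $K=CD^6$,

$$\mathbb E|\Psi_tx|^p\le C_*\,e^{Kp^{4/3}t}|x|^p. \tag{11}$$

Here $C_*$ is finite but may depend on $p$ and on the system. The next two steps eliminate it.

**Step 2: a change of basis.** We claim that for $t>0$ and integers $m\ge1$,

$$H(mt,p)\le H(t,p)^{d-1}\bigl(d^4e^{Kp^{4/3}t}\bigr)^m. \tag{12}$$

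Fix $\chi>Kp^{4/3}t$ and define $\mathcal N(x)=\sum_{j\ge0}e^{-\chi j}\,\mathbb E|\Psi_{jt}x|^p$. By (11), this function is finite and continuous. It is even, homogeneous of degree $p$, and at least $|x|^p$. It satisfies $\mathbb E\,\mathcal N(\Psi_tx)\le e^\chi\mathcal N(x)$.

Choose $v_1,\dots,v_d$ in $\{\mathcal N\le1\}$ to maximize the absolute determinant, and let $\Lambda$ map them to the standard basis. Cramer's rule gives $\|\Lambda x\|_\infty^p\le\mathcal N(x)$. Since $\|M\|^p\le\sum_{ij}|M_{ij}|^p$, we obtain

$$\mathbb E\|\Lambda\Psi_t\Lambda^{-1}\|^p\le d^2e^\chi .$$

By the singular value decomposition and an orthogonal change of coordinates, we may take $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_1\ge\dots\ge\sigma_d>0$. Define $\Lambda'=\operatorname{diag}(\sigma_i')$ by $\sigma'_d=1$ and

$$\sigma'_i/\sigma'_{i+1}=\min\bigl\{\sigma_i/\sigma_{i+1},\,H(t,p)^{1/p}\bigr\}.$$

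Consider the $(i,j)$ entry of $\Lambda'\Psi_t\Lambda'^{-1}$.

- If $i\le j$, or if no ratio between the two indices was reduced, then $\sigma_i'/\sigma_j'\le\sigma_i/\sigma_j$. The entry has $p$-th moment at most $d^2e^\chi$.
- Otherwise $(\sigma_i'/\sigma_j')^p\le1/H(t,p)$, and the entry has $p$-th moment at most one.

Thus $\mathbb E\|\Lambda'\Psi_t\Lambda'^{-1}\|^p\le d^4e^\chi$. The condition number of $\Lambda'$ is at most $H(t,p)^{(d-1)/p}$. Multiplying $m$ independent increments and letting $\chi\downarrow Kp^{4/3}t$ proves (12).

**Step 3: induction on scales.** For $t\ge1$, let $E(t)=\log H(t,t^{-3/4})$. Take $m=4d^2$ and $p=(mt)^{-3/4}$. Jensen's inequality gives $\log H(t,p)\le m^{-3/4}E(t)\le E(t)/(2d)$. By (12),

$$E(mt)\le\tfrac12E(t)+16d^2\log d+K .$$

The bound $\mathbb E\|\Psi_t\|^2\le de^{4t}$ gives $E(t)\le Cd$ on $[1,m]$. Hence $E(t)\le CD^6$ for all $t\ge1$, and

$$\mathbb E\log\|\Psi_t\|\le t^{3/4}E(t)\le CD^6t^{3/4}.$$

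For $t\le1$ the second-moment bound suffices. ∎

### Proof of Theorem 1

Use the parameters of Algorithm 1, so that $\eta$ is a small absolute multiple of $\gamma$. The cap $m_0$ bounds the number of operations and of units by $P$.

**The estimate.** Since $T^{-1/4}=\sqrt\varepsilon$, Theorem 2 and (8) give

$$\mathbb E\bigl[\tfrac1{2T}\log\operatorname{tr}Q_J\bigr]=\lambda+O(\eta).$$

Also $\mathbb E\,t_J/T=1+O(\theta)$, because $\pi$ has mass one. By Lemma 2(a) and $|\log\operatorname{tr}Q_J|\le Z$, these two random variables have standard deviations $O(D)$ and $O(1)$.

Apply Chebyshev's inequality to their averages over $n$ runs, Markov's inequality to the total number of steps, and a union bound to the $n$ values of $Z$. With suitable constants, a trial has probability at least $3/4$ of not aborting and satisfying $|\hat\lambda-\lambda|\le C\eta$. The median trial has both properties with probability at least $1-e^{-c\nu}$.

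**The generator inequality.** Fix a trial and a unit vector $x$. Let $\mathcal M(x)$ be the sum, over all executed steps, of the increment $\ell(Q^+,x)-\ell(Q,x)$ minus its conditional mean. This is a martingale with at most $m_0$ increments, each of size $O(\sqrt{k\theta})$.

Within a run, the increments of $\ell$ sum to at most $\frac12\log\operatorname{tr}Q_J$. If the trial does not abort, Lemma 1(a) and $\kappa\ge0$ therefore give

$$\mathsf G_0U(x)\le\hat\lambda+\frac{C\varepsilon^3\theta m_0+|\mathcal M(x)|}{S},\qquad \frac{\varepsilon^3\theta m_0}{S}\le CD^2\varepsilon .$$

In that case $\mathsf G_0U$ is also $e^{CZ_0}$-Lipschitz on the unit sphere, since all stored matrices have eigenvalues in $[e^{-Z_0},e^{Z_0}]$.

Fix in advance a net of the sphere with mesh $\varepsilon e^{-CZ_0}$ and at most $e^{CdZ_0}$ points. By Azuma's inequality and a union bound, with probability at least $1-e^{-\nu}$ every net point satisfies

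$$\frac{|\mathcal M(x)|}{nT/2}\le\frac{C\sqrt{k\theta m_0(dZ_0+\nu)}}{nT}\le C\sqrt{\frac{D^3(D^2\varepsilon^{-2}\log n+\nu)}{n}}\le C\eta .$$

On this event, a trial that does not abort has $\mathsf G_0U\le\hat\lambda+C\eta$ on the sphere, and so at every $x\ne0$ by homogeneity.

The total failure probability is at most $e^{-c\nu}+\nu e^{-\nu}\le\alpha$. Choosing the constant in $\varepsilon$ small proves parts 1 and 2.

**The remaining bounds.** By convexity and $hb\le\theta$, we have $\Gamma U\le\theta m_0/S\le CD^2/\varepsilon^2$. The eigenvalue bounds follow from $Z_0\le P$. Undoing the time scaling completes the proof. ∎

### Proof of Corollary 1

We return to general $L$. Theorem 1 gives $\mathsf G_0U\le-3\gamma/4$ and $\frac p2\Gamma U\le\gamma/4$. By (4), $\mathsf G_0V\le-p\gamma V/2$ away from the origin.

The eigenvalue bounds give $|\nabla U|\le e^P/|x|$ and $\|\nabla^2U\|\le3e^{2P}/|x|^2$. Hence

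$$|\nabla V|\le\frac{pe^PV}{|x|},\qquad \|\nabla^2V\|\le\frac{4pe^{2P}V}{|x|^2}.$$

By (2) and Cauchy–Schwarz, for $0<|x|\le r$,

$$|\mathsf GV-\mathsf G_0V|\le7pe^{2P}L\,\frac{|x|}{R}\,V\le\frac{p\gamma}4V .$$

So $V$ is a stay certificate with rate $\zeta=p\gamma/4$. For a linear system the difference vanishes, and $r$ is unrestricted.

A path started at $x\ne0$ does not hit the origin in finite time, because $\log|X_t|$ has bounded drift and diffusion coefficients inside the ball. Therefore $e^{\zeta t}V(X_t)$, stopped on the sphere $|y|=r$, is a nonnegative supermartingale. Since $|U(x)-\log|x||\le P/2$, the probability of reaching the sphere is at most

$$\frac{V(x)}{\min_{|y|=r}V(y)}\le\bigl(e^P|x|/r\bigr)^p .$$

The supermartingale is almost surely bounded. On the paths that never reach the sphere, this forces $V(X_t)\to0$, and so $X_t\to0$. ∎
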